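# A Short Analysis of Adaptive Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the $\mathcal O(1/T)$ guarantees of the adaptive bilevel mirror descent method, for convex and non-convex outer objectives. The existing analysis treats the inner loop through a reduction to online learning. We replace this reduction by a one-step induction: the accumulator in the step-size, multiplied by the squared norm of the next gradient, never exceeds the squared condition number. A single potential then controls the outer loop, and each of the two rates follows from one more inequality. The argument also accounts for the initialization of the inner loop, which the original proof omits, and it needs no bounded domain in the convex case.

## 1 Introduction

We consider the bilevel problem

$$\min_{x\in\mathcal X}\ \psi(x):=f(x;y^*(x)),\qquad\text{where}\quad y^*(x)=\arg\min_{y\in\mathbb R^d}g(x;y). \tag{BiOpt}$$

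Here $\mathcal X\subseteq\mathbb R^m$ is closed and convex, and $g$ is strongly convex in $y$. We assume that a solution $x^*$ exists and write $\psi^*=\psi(x^*)$.

The paper *Adaptive Bilevel Optimization*, cited below as ABO, proposes a two-loop method for (BiOpt) whose step-sizes use no Lipschitz constants. Its main result (ABO, Theorem 1) is an $\mathcal O(1/T)$ rate, for the optimality gap in the convex case and for the smallest squared gradient norm in the non-convex case. The proof uses a regret bound at each level. Since the problem is deterministic and smooth, one may ask:

*Can these rates be read directly from the step-size recursions?*

We show that they can.

**Related work on adaptive step-sizes.** The two-loop template and the regularity of the hypergradient are due to Ghadimi & Wang (2018). The revised version of their paper allows unbounded domains and logarithmically long inner loops, with tuned step-sizes. Yang et al. (2024) analyze other adaptive bilevel methods, which use stopping tests or a single loop.

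The inner loop of ABO is the method SC-AdaNGD$_2$ of Levy (2017). The only proof of its linear rate that we know is Levy's online-to-offline conversion, which ABO follows.

The outer step-size is modeled on AdaMir (Antonakopoulos & Mertikopoulos, 2021). We keep from that paper and from ABO the plan of showing that this step-size has a positive limit. We also use the threshold argument of Ward et al. (2019), see also Traoré & Pauwels (2021), and the usual Fenchel–Young step of dual averaging (Nesterov, 2009). Averaging the Hessian along a gradient step and absorbing errors into a convergent product are classical devices (Polyak, 1987).

**Contributions.**

- For the inner loop, we prove an invariant that we have not seen elsewhere. It replaces the online regret bound, the surrogate losses, the logarithmic sum inequality and the self-bounding argument (ABO, Lemmas D.1 and G.2 and Proposition D.1).
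- For the outer loop, we use the potential $\psi(x_k)-\psi^*+1/\gamma_k$. We need no three-point identity, uniform bound on the Fenchel coupling or summation by parts (ABO, Lemmas C.4 and E.2 and Proposition 1). The non-convex case needs no second descent argument.
- We cover cold and warm starts of the inner loop, unbounded domains, and all inner loop lengths with $t_k/\log k\to\infty$.

The non-convex claim needs one qualification. ABO states it without restricting the regularizer, but argues only the Euclidean case. For arbitrary regularizers the claim is false (Example 1). We prove it for every regularizer with a Lipschitz gradient, which includes the Euclidean one.

## 2 Problem setup and preliminaries

Norms are Euclidean. Stating the hypotheses in other norms changes only the constants. The constants in $\mathcal O(\cdot)$ may depend on the problem and on the inputs of the algorithm, but not on $k$ or $T$. We work under the hypotheses of ABO, in condensed form.

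**Assumption 1.** The function $f$ is continuously differentiable. On $\mathcal X\times\mathbb R^d$, its gradient is Lipschitz and $\nabla_yf$ is bounded.

**Assumption 2.** The function $g$ is twice continuously differentiable. On $\mathcal X\times\mathbb R^d$, the maps $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are Lipschitz, $\nabla^2_{xy}g$ is bounded, and $H_gI\preceq\nabla^2_{yy}g\preceq L_gI$ with $H_g>0$.

We write $\kappa=L_g/H_g\geq1$. ABO does not itemize the Lipschitz continuity of $\nabla_xf$ in $x$ separately, but assumes it in its introduction and uses it in its constant $L_f$.

**The oracle model.** The method queries $\nabla_yg$ and the hypergradient

$$\tilde\nabla f=\nabla_xf-M\,\nabla_yf,\qquad M=\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}.$$

We use the following standard facts, proved in Appendix A. For some $L>0$,

$$\nabla\psi(x)=\tilde\nabla f(x;y^*(x)),\qquad\text{and}\qquad \tilde\nabla f,\ y^*,\ \nabla\psi\ \text{ are $L$-Lipschitz}. \tag{1}$$

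## 3 The Adaptive Bilevel Method

**Definition 1.** A *regularizer* is a lower semi-continuous, $K$-strongly convex function $h$ with domain $\mathcal X$, where $K>0$. Its conjugate, mirror map and Fenchel coupling are

$$h^*(U)=\max_{x\in\mathcal X}\{\langle U,x\rangle-h(x)\},\qquad Q(U)=\arg\max_{x\in\mathcal X}\{\langle U,x\rangle-h(x)\},$$

$$F(x,U)=h(x)+h^*(U)-\langle U,x\rangle .$$

Every distance generating function in the sense of ABO is a regularizer.

**Algorithm 1** (ABO). The inputs are $h$, $H_g$, positive integers $t_k$, a point $z_1\in\mathbb R^d$, and $U_1\in\mathbb R^m$ with $x_1=Q(U_1)$. For $k=1,2,\dots$:

1. *Inner loop.* Set $y_1=z_k$ and $G_0=0$. Writing $p_t=\nabla_yg(x_k;y_t)$, compute for $t=1,\dots,t_k$
$$G_t=G_{t-1}+\|p_t\|^{-2},\qquad y_{t+1}=y_t-\frac{1}{H_gG_t}\,\frac{p_t}{\|p_t\|^2}.$$
Return $\bar y_k=G_{t_k}^{-1}\sum_{s=1}^{t_k}\|p_s\|^{-2}y_s$. If some $p_t$ vanishes, stop and set $\bar y_k=y_{t_k+1}=y_t$.

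2. *Outer step.* With $v_k=\tilde\nabla f(x_k;\bar y_k)$, set $U_{k+1}=U_k-\gamma_kv_k$ and $x_{k+1}=Q(U_{k+1})$, where
$$\gamma_k=\Big(1+\sum_{j<k}\delta_j^2\Big)^{-1/2},\qquad \delta_j=\frac{\sqrt{F(x_j,U_{j+1})+F(x_{j+1},U_j)}}{\gamma_j}.$$

3. *Next starting point.* Choose $z_{k+1}\in\{z_k,\ \bar y_k,\ y_{t_k+1}\}$.

**Conventions.** ABO does not specify where each inner loop starts, so step 3 allows the cold start and both natural warm starts.

Where the pseudo-code of ABO disagrees with its proofs, we follow the proofs. The sign in $Q$ is that of its equation (C.2). The accumulator $G_t$ sums $\|p_t\|^{-2}$, as in its Appendix D and in Levy (2017). The exponent $+2$ in its pseudo-code is a misprint, under which the theorem fails (Example 2). As in its proof, convexity of the outer objective means convexity of $\psi$.

**Limitation of the existing analysis.** Proposition D.1 of ABO bounds $\|\bar y_k-y^*(x_k)\|$ independently of the starting point. No such bound can hold, since $\bar y_k=z_k$ when $t_k=1$. The missing factor is

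$$d_k=\|z_k-y^*(x_k)\|.$$

On an unbounded domain, $d_k$ depends on how far the outer iterates travel, which in turn depends on the inner errors. A complete proof has to resolve this circular dependence.

## 4 Results

The main theorem is as follows. We write $\bar x_T=\frac1T\sum_{k=1}^Tx_k$.

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with $t_k=\lceil k^{1/4}\rceil$, or with any lengths such that $t_k/\log k\to\infty$.*

1. *If $\psi$ is convex, then $\sum_{k}[\psi(x_k)-\psi^*]<\infty$. In particular,*
$$\psi(\bar x_T)-\psi^*=\mathcal O(1/T).$$

2. *If $\mathcal X=\mathbb R^m$ and $\nabla h$ is Lipschitz, then $\sum_k\|\nabla\psi(x_k)\|^2<\infty$, whether or not $\psi$ is convex. In particular,*
$$\min_{1\le k\le T}\|\nabla\psi(x_k)\|^2=\mathcal O(1/T).$$

The proof shows that neither loop slows down. The inner loop is gradient descent with step $\theta_t/H_g$, where $\theta_t=\|p_t\|^{-2}/G_t$ is the share of the newest term in $G_t$. A short step shrinks the gradient enough to keep the next share from falling. The share therefore stays bounded below, and $G_t$ grows geometrically.

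**Proposition 1.** *Under Assumption 2, every inner step satisfies*

$$G_t\|p_{t+1}\|^2\le\kappa^2. \tag{2}$$

*Consequently, $\bar y_k$ and $y_{t_k+1}$ both lie within distance $\rho(t_k)\,d_k$ of $y^*(x_k)$, where*

$$\rho(t)=\kappa^2\sqrt t\,(1+\kappa^{-2})^{(1-t)/2}.$$

The exponent is of order $t/\kappa^2$, whereas Levy obtains $t/\kappa$. This affects only the constants of Theorem 1, which ABO also leaves unspecified.

For the outer loop, let $e_k=v_k-\nabla\psi(x_k)$ be the hypergradient error. We avoid the circular dependence by first bounding $\gamma_k\|e_k\|$, which can be done before anything is known about convergence.

**Lemma 1.** *In the setting of Theorem 1, for any regularizer and without convexity of $\psi$:*

1. *The scaled errors $\varepsilon_k=\gamma_k\|e_k\|$ satisfy $\varepsilon_k=\mathcal O(k^{-2})$.*
2. *The step-sizes $\gamma_k$ have a limit $\gamma_\infty>0$. Equivalently, $\sum_k\delta_k^2<\infty$.*

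Appendix B proves Proposition 1. Appendix C proves Lemma 1 and Theorem 1.

## 5 Conclusion

The rates of adaptive bilevel mirror descent follow from one invariant for the inner loop and one potential for the outer loop. Both use deterministic oracles. We leave open whether the invariant (2) has a useful counterpart for stochastic gradients.

## References

ABO. *Adaptive Bilevel Optimization.* Anonymous manuscript, submitted to ICLR. The work later appeared under the names of K. Antonakopoulos, S. Sabach, L. Viano, M. Hong and V. Cevher. All numbering and comments here refer to the anonymous manuscript.

K. Antonakopoulos and P. Mertikopoulos. Adaptive first-order methods revisited: Convex optimization without Lipschitz requirements. In *NeurIPS*, 2021. arXiv:2107.08011.

S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018, and its later revision.

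K. Y. Levy. Online to offline conversions, universality and adaptive minibatch sizes. In *NIPS*, 2017. arXiv:1705.10499.

Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120(1):221–259, 2009.

B. T. Polyak. *Introduction to Optimization.* Optimization Software, 1987.

C. Traoré and E. Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. *Operations Research Letters*, 2021. arXiv:2011.12341.

R. Ward, X. Wu and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. In *ICML*, 2019. arXiv:1806.01811.

Y. Yang, H. Ban, M. Huang, S. Ma and K. Ji. Tuning-free bilevel optimization: New algorithms and convergence analysis. arXiv:2410.05140, 2024.

## A Hypergradients and mirror maps

The facts in this appendix are standard. We prove them so that the argument relies on no outside lemma.

*Proof of (1)* (cf. Ghadimi & Wang, 2018, Lemmas 2.1 and 2.2). The map $[\nabla^2_{yy}g]^{-1}$ is bounded by $1/H_g$. It is Lipschitz because $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. Products of bounded Lipschitz maps are bounded and Lipschitz, so $M$ and $M\nabla_yf$ have both properties. Hence $\tilde\nabla f$ is Lipschitz.

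The implicit function theorem, applied to $\nabla_yg(x;y^*(x))=0$, shows that $y^*$ has the bounded Jacobian $-M(x;y^*(x))^\top$. Thus $y^*$ is Lipschitz on the convex set $\mathcal X$. The chain rule gives $\nabla\psi(x)=\tilde\nabla f(x;y^*(x))$, a composition of Lipschitz maps. Take $L>0$ at least as large as all three constants. □

Next, $F(x,U)$ is the optimality gap at $x$ of the $K$-strongly convex function $h-\langle U,\cdot\rangle$, whose minimizer is $Q(U)$. Therefore

$$F(x,U)=h(x)-h(Q(U))-\langle U,x-Q(U)\rangle\ \ge\ \tfrac K2\|x-Q(U)\|^2 .$$

Adding this relation for the pairs $(x_k,U_{k+1})$ and $(x_{k+1},U_k)$ gives

$$\gamma_k^2\delta_k^2=\gamma_k\langle v_k,x_k-x_{k+1}\rangle\ \ge\ K\|x_{k+1}-x_k\|^2. \tag{A.1}$$

## B Analysis of the inner loop

*Proof of Proposition 1.* Let $\theta_t=\|p_t\|^{-2}/G_t\in(0,1]$, so that $y_{t+1}-y_t=-\theta_tp_t/H_g$. Let $A_t$ be the average of $\nabla^2_{yy}g(x_k;\cdot)$ over the segment $[y_t,y_{t+1}]$. Then

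$$p_{t+1}=(I-\theta_tA_t/H_g)\,p_t .$$

The matrix in parentheses is symmetric, with eigenvalues in $[-\kappa\theta_t,\,1-\theta_t]$. Their squares are at most $\max\{1-\theta_t,\ \kappa^2\theta_t\}$. Since $(1-\theta_t)G_t=G_{t-1}$ and $\theta_tG_t\|p_t\|^2=1$, we obtain

$$G_t\|p_{t+1}\|^2\le\max\big\{G_{t-1}\|p_t\|^2,\ \kappa^2\big\}.$$

As $G_0=0$, induction proves (2).

For the distance bounds, write $y^*=y^*(x_k)$ and $t=t_k$. If the loop stops early, it returns $y^*$ and there is nothing to prove. Otherwise (2) says that $G_{s+1}\ge(1+\kappa^{-2})G_s$ for $1\le s<t$. Since $1/G_1=\|p_1\|^2\le L_g^2d_k^2$,

$$1/G_t\le(1+\kappa^{-2})^{1-t}L_g^2d_k^2 .$$

Strong convexity gives $\|y_s-y^*\|\le\|p_s\|/H_g$. By Jensen's inequality and by (2), respectively,

$$\|\bar y_k-y^*\|^2\le\frac1{G_t}\sum_{s=1}^t\frac{\|y_s-y^*\|^2}{\|p_s\|^2}\le\frac{t}{H_g^2G_t},\qquad \|y_{t+1}-y^*\|^2\le\frac{\kappa^2}{H_g^2G_t}.$$

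Both right-hand sides are at most $\rho(t)^2d_k^2$. □

## C Analysis of the outer loop

*Proof of Lemma 1.* For the first claim, (A.1), $\gamma_j\le1$ and the Cauchy–Schwarz inequality bound the length of the trajectory:

$$\sum_{j<k}\|x_{j+1}-x_j\|\le\frac1{\sqrt K}\sum_{j<k}\delta_j\le\frac{\sqrt{k/K}}{\gamma_k}. \tag{C.1}$$

Since $\rho$ decays exponentially and $t_k/\log k\to\infty$, we have $\rho(t_k)=\mathcal O(k^{-5/2})$. In particular, $\rho(t_k)\le1$ for large $k$. For such $k$, Proposition 1 places every allowed $z_{k+1}$ within distance $d_k$ of $y^*(x_k)$, so

$$d_{k+1}\le d_k+L\|x_{k+1}-x_k\|.$$

Summing and using (C.1) gives $d_k=\mathcal O(\sqrt k/\gamma_k)$. By (1) and Proposition 1,

$$\varepsilon_k\le\gamma_kL\|\bar y_k-y^*(x_k)\|\le L\rho(t_k)\,\gamma_kd_k=\mathcal O(k^{-2}).$$

For the second claim, note that $\gamma_k$ is non-increasing. If it always exceeds $K/(2L)$, we are done. Otherwise $\gamma_k\le K/(2L)$ for all large $k$. For such $k$, the $L$-smoothness of $\psi$, the identity $\nabla\psi(x_k)=v_k-e_k$ and (A.1) give

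$$\psi(x_{k+1})-\psi(x_k)\le-\gamma_k\delta_k^2+\frac{\varepsilon_k\delta_k}{\sqrt K}+\frac{L\gamma_k^2\delta_k^2}{2K}\le-\frac{\gamma_k\delta_k^2}2+\frac{\varepsilon_k^2}{K\gamma_k}.$$

The last step uses $\varepsilon_k\delta_k/\sqrt K\le\gamma_k\delta_k^2/4+\varepsilon_k^2/(K\gamma_k)$. On the other hand,

$$\frac1{\gamma_{k+1}}=\sqrt{\gamma_k^{-2}+\delta_k^2}\le\frac1{\gamma_k}+\frac{\gamma_k\delta_k^2}2 .$$

Set $V_k=\psi(x_k)-\psi^*+1/\gamma_k$, so that $V_k\ge1/\gamma_k$. Adding the two displays yields

$$V_{k+1}\le(1+\varepsilon_k^2/K)\,V_k\qquad\text{for all large }k.$$

Since $\sum_k\varepsilon_k^2<\infty$, the sequence $V_k$ is bounded. Hence so is $1/\gamma_k=(1+\sum_{j<k}\delta_j^2)^{1/2}$. □

*Proof of Theorem 1.* By Lemma 1 and (C.1),

$$\gamma_\infty\le\gamma_k\le1,\qquad\sum_k\delta_k^2<\infty,\qquad\|e_k\|=\mathcal O(k^{-2}),\qquad\|x_k-x^*\|=\mathcal O(\sqrt k).$$

*The convex case.* We have $h^*(U)\ge\langle U,x_{k+1}\rangle-h(x_{k+1})$ for every $U$, with equality at $U=U_{k+1}$. Therefore

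$$F(x^*,U_k)-F(x^*,U_{k+1})\ge\gamma_k\langle v_k,x_{k+1}-x^*\rangle=\gamma_k\langle v_k,x_k-x^*\rangle-\gamma_k^2\delta_k^2,$$

where the equality is (A.1). By convexity of $\psi$,

$$\begin{aligned}\gamma_\infty[\psi(x_k)-\psi^*]&\le\gamma_k\langle v_k-e_k,x_k-x^*\rangle\\&\le F(x^*,U_k)-F(x^*,U_{k+1})+\delta_k^2+\mathcal O(k^{-3/2}).\end{aligned}$$

The right-hand side has bounded partial sums, because $F\ge0$. Thus $\sum_k[\psi(x_k)-\psi^*]<\infty$, and Jensen's inequality gives the rate for $\bar x_T$.

*The non-convex case.* Since $\mathcal X=\mathbb R^m$, we have $U_k=\nabla h(x_k)$. If $\nabla h$ is $L_h$-Lipschitz, then (A.1) gives

$$\|v_k\|=\frac{\|\nabla h(x_{k+1})-\nabla h(x_k)\|}{\gamma_k}\le\frac{L_h}{\sqrt K}\,\delta_k .$$

So $\nabla\psi(x_k)=v_k-e_k$ is square-summable. The smallest of the first $T$ squared norms is at most their average, which is $\mathcal O(1/T)$. □

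## D Examples on the statement of the theorem

These examples are not used in the proof. They show why the condition on $h$ and the correction of $G_t$ are needed. Both have $\mathcal X=\mathbb R$, admit a solution, and satisfy Assumptions 1 and 2.

**Example 1** (the non-convex rate fails for a general regularizer). Take

$$h(x)=\cosh x,\qquad g(x;y)=y^2/2,\qquad f(x;y)=\frac{x}{1+x^2},\qquad x_1=2.$$

Then $x^*=-1$ and $v_k=\psi'(x_k)$. For $x\ge2$ we have $-1\le\psi'(x)\le-1/(3x^2)$. Thus $U_k=\sinh x_k$ increases, by at most $1$ per step, so $x_k\geq 2$ and $x_k=\mathcal O(\log k)$. It follows that $\min_{k\le T}|\psi'(x_k)|^2\ge c/\log^4T$ for some $c>0$ and all $T\ge2$.

**Example 2** (the theorem fails if $G_t$ sums $\|p_t\|^2$). Take

$$h(x)=x^2/2,\qquad g(x;y)=(y-x)^2/2,\qquad f(x;y)=\phi(y)=\sqrt{1+(y-2)^2},$$

with $H_g=1$, $x_1=3$, $z_k=0$ and $t_k=\lceil k^{1/4}\rceil$. Then $\psi=\phi$ and $v_k=\phi'(\bar y_k)$. Also $\delta_k=|v_k|\le1$, so $\gamma_k\ge1/\sqrt k$.

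We claim that $x_k\ge2+\sqrt k$. This holds for $k=1$; suppose it holds at $k$. While $y_t\in[0,1]$, the inner step equals $1/((x_k-y_t)G_t)$, which is positive and at most $(x_k-1)^{-3}\le1/t_k$. Hence all inner iterates, and $\bar y_k$, lie in $[0,1]$. This gives $v_k\le-1/\sqrt2$ and

$$x_{k+1}\ge2+\sqrt k+1/\sqrt{2k}\ge2+\sqrt{k+1},$$

which proves the claim. Consequently $\psi'(x_k)\ge1/\sqrt2$ for every $k$. Adding a suitable non-negative smooth bump to $\phi$ on $(-\infty,-1)$ makes the example non-convex without changing the iterates.
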